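# A short proof of the consistency and asymptotic normality of maximum likelihood for Gaussian processes with functional inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reding, López-Lopera and Bachoc showed that the maximum likelihood estimator of the covariance parameters of a Gaussian process with Hilbert space inputs is consistent and asymptotically normal under increasing-domain asymptotics. We give a self-contained proof in which the likelihood is never differentiated. A single deviation bound for Gaussian quadratic forms both localizes the estimator and reduces the likelihood to a quadratic function. The proof needs neither third derivatives of the kernel nor uniformly bounded eigenvalues, and it covers real and complex input spaces. For approximated inputs, we recover consistency and show that asymptotic normality requires, in general, an approximation error of order $o(n^{-1/2})$.

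## 1 Introduction

Gaussian processes (GPs) are a standard model for an unknown function observed at finitely many inputs. Their covariance function is usually selected from a parametric family by maximum likelihood (ML). Under increasing-domain asymptotics, where the inputs stay a fixed distance apart, the ML estimator is typically consistent and asymptotically normal.

For Euclidean inputs, such results go back to Mardia and Marshall [8], who rely on a general theorem of Sweeting [12]. Bachoc [1] gave a proof for the global maximizer, which was adapted to distribution inputs in [3]. Reding, López-Lopera and Bachoc [10] extended it to inputs in a Hilbert space. Their main result, Theorems 4.6 and 4.9 of [10], is the subject of this paper.

The most concise account of this argument that we know is the survey [2], which refers to [1] for several steps. Consistency is derived from a uniform law of large numbers. Normality then requires a second analysis. In [10], it consists of:

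- a central limit theorem for the gradient of the likelihood;
- the computation of the Hessian and a law of large numbers for it;
- a uniform bound on the third derivatives;
- an extraction of subsequences;
- a general theorem on M-estimators.

The first and last items are imported from [1, Propositions D.9 and D.10].

Our proof dispenses with the last four items, and its central limit theorem takes one line. The likelihood ratio depends on the parameter through one matrix $G_\theta$, and its random part is linear in that matrix. A union bound shows that, up to a logarithmic factor, $G_\theta$ may be treated as deterministic even when $\theta$ depends on the data. Applied to $G_\theta$, this bound localizes the estimator. Applied to $G_\theta$ minus its linear part, it shows that the likelihood is nearly quadratic. It then remains to complete a square.

The argument also gives slightly more. It uses two derivatives of the kernel instead of three and, for real spaces, half the decay exponent. The latter point matters for complex spaces, which [10] allows but where its eigenvalue bound can fail (Example 6.1). We also revisit the extension in [10] to approximated inputs, whose normality statement needs a rate condition (Example 6.2).

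The individual devices are classical. Localization followed by a quadratic approximation is the strategy of Ibragimov and Has'minskii [6] and of Spokoiny [11]; see [9] for a related recent analysis of GPs on a fixed domain. The square is completed as in the proof of [13, Theorem 5.23], and our tail bound is a weak form of the Hanson–Wright inequality [5]. The closest work in technique is that of Keshavarz, Scott and Nguyen [7]. They use bounds on Gaussian quadratic forms to obtain the rate $\sqrt{\ln n/n}$ for an inversion-free estimator, and they also write the likelihood ratio in terms of $I+G_\theta$. Their normality theorem uses third derivatives and bounded condition numbers.

Sections 2 and 3 give the model and the conditions. Section 4 proves the main result, with its three lemmas proved in Appendix A. Section 5 treats approximated inputs, Section 6 contains examples, and Section 7 concludes. The main proof does not depend on Sections 5 and 6.

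## 2 Gaussian processes with functional inputs

### 2.1 Generalities

Let $\mathcal H$ be a real or complex separable Hilbert space. For a matrix $A$, we write $\|A\|_F$, $\|A\|_{\rm op}$ and $|A|$ for its Frobenius norm, operator norm and determinant. We often use $\|AB\|_F\le\|A\|_{\rm op}\|B\|_F$.

The notation $a\lesssim b$ means that $a\le Cb$ for all large $n$, where neither $C$ nor the threshold on $n$ depends on the parameter or on the matrix indices. An event holds *with high probability* (w.h.p.) if its probability tends to one. We set $\ell_n=(\ln n)^2$.

### 2.2 Gaussian processes

Let $\{K_\theta;\theta\in\Theta\}$ be covariance functions on $\mathcal H$, with $\Theta\subset\mathbb R^p$ compact. Let $Y$ be a centered real GP with covariance $K_{\theta_0}$, where $\theta_0$ is interior to $\Theta$. We observe $y=(Y(f_1),\dots,Y(f_n))^\top$ at deterministic inputs $f_i=f_i^n$.

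Put $R_\theta=(K_\theta(f_i,f_j))_{i,j}$ and $R_0=R_{\theta_0}$. Let $\partial_kR$ be the derivative of $R_\theta$ with respect to $\theta_k$ at $\theta_0$. The ML estimator $\widehat\theta_n$ is any measurable minimizer over $\Theta$ of
$$\mathcal L_n(\theta)=\frac1n\ln|R_\theta|+\frac1n y^\top R_\theta^{-1}y .$$

**The likelihood ratio.** Let $z=R_0^{-1/2}y\sim\mathcal N(0,I_n)$ and $\phi(a)=a-\ln(1+a)$. For a symmetric matrix $A$ with eigenvalues $a_i$, define
$$Q(A)=z^\top Az-\operatorname{tr}A,\qquad \Phi(A)=\operatorname{tr}A-\ln|I+A|=\sum_i\phi(a_i),$$
the latter when all $a_i>-1$. With $G_\theta=R_0^{1/2}R_\theta^{-1}R_0^{1/2}-I$, substitution gives
$$n\big(\mathcal L_n(\theta)-\mathcal L_n(\theta_0)\big)=\Phi(G_\theta)+Q(G_\theta).\tag{1}$$
The Gaussian integral $\mathbb E\,e^{-z^\top Az/2}=|I+A|^{-1/2}$ can be written as
$$\mathbb E\,e^{-Q(A)/2}=e^{\Phi(A)/2}.\tag{2}$$
Finally, $|\phi(a)-a^2/2|\le|a|^3$ for $|a|\le1/2$, so
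$$\big|\Phi(A)-\tfrac12\|A\|_F^2\big|\le\|A\|_{\rm op}\|A\|_F^2\qquad\text{if }\|A\|_{\rm op}\le\tfrac12 .\tag{3}$$

## 3 Sufficient conditions

The conditions below are those of [10], with the same numbering, except that we drop the third derivatives from Condition 3.8. The first two concern the inputs.

**Condition 3.1.** There is $\Delta>0$ such that $\|f_i-f_j\|\ge2\Delta$ for all $n$ and all $i\ne j$.

**Condition 3.2.** There are an orthonormal basis $(e_k)$ of $\mathcal H$, an integer $J_0$ and a square-summable sequence $(s_k)_{k\ge J_0}$ such that $|\langle f_i,e_k\rangle|\le s_k$ for all $n$, all $i$ and all $k\ge J_0$.

We fix $d_0\ge J_0$ with $\sum_{k>d_0}s_k^2<\Delta^2/16$. In finite dimension, we set $e_k=0$ for $k>\dim\mathcal H$. The next two conditions express decay and non-degeneracy.

**Condition 3.3.** The kernels are stationary, $K_\theta(f,g)=K_\theta(f-g)$. For some $\gamma_0>d_0$, we have $|K_\theta(f)|\le C/(1+\|f\|^{\gamma_0})$ for all $\theta$ and $f$.

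**Condition 3.4.** There is $c>0$ such that $\lambda_{\min}(R_\theta)\ge c$ for all $n$ and $\theta$.

Identifiability is required globally and locally.

**Condition 3.5.** For every $\alpha>0$, $\ \liminf_n\inf_{\|\theta-\theta_0\|\ge\alpha}\frac1n\|R_\theta-R_0\|_F^2>0$.

**Condition 3.6.** For every nonzero $u\in\mathbb R^p$, $\ \liminf_n\frac1n\|\sum_ku_k\partial_kR\|_F^2>0$.

The last two conditions concern smoothness in the parameter.

**Condition 3.7.** Each map $\theta\mapsto K_\theta(f)$ is $C^1$. Its first partial derivatives are bounded in modulus by $C/(1+\|f\|^{\gamma_1})$, for some $\gamma_1>d_0$.

**Condition 3.8.** Each map $\theta\mapsto K_\theta(f)$ is $C^2$. Its second partial derivatives are bounded in modulus by $C/(1+\|f\|^{\gamma_2})$, for some $\gamma_2>d_0$.

One weighted norm expresses all the decay conditions. Let $\gamma$ be the smallest of the exponents in force, and put
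$$w_{ij}=(1+\|f_i-f_j\|)^{-\gamma},\qquad [D]=\sqrt n\,\max_{i,j}\frac{|D_{ij}|}{w_{ij}} .$$
Conditions 3.3 and 3.7 and the mean value inequality give
$$[R_\theta]\lesssim\sqrt n,\qquad[R_\theta-R_{\theta'}]\lesssim\sqrt n\,\|\theta-\theta'\|.\tag{4}$$
Like [10] (see the proof of Lemma 4.5 there), we understand Condition 3.7 as allowing this use of the mean value inequality. This is automatic if $\Theta$ is convex or if the derivative bound holds on a neighborhood of $\Theta$. Without some such convention, consistency is false (Example 6.3).

The geometry of the inputs enters only through the following lemma.

**Lemma 3.1.** *Assume Conditions 3.1 and 3.2, and let $\gamma>d_0$. There is $q\in[1,2)$, with $q=1$ if $\mathcal H$ is real, such that $\max_i\sum_jw_{ij}^q\lesssim1$. With $\eta=1/q-1/2\in(0,1/2]$, every symmetric matrix $D$ satisfies*
$$\|D\|_F\lesssim[D],\qquad\|D\|_{\rm op}\lesssim n^{-\eta}[D].\tag{5}$$

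**Proof.** Let $P$ be the orthogonal projection onto the span of $e_1,\dots,e_{d_0}$. This span has real dimension $d\le2d_0$, and $d\le d_0$ if $\mathcal H$ is real. We can therefore choose $q$ as stated with $q\gamma>d$.

Since $\|f_j-Pf_j\|\le\Delta/4$, the points $Pf_j$ are at least $\Delta$ apart. Fix $i$. In the range of $P$, the open balls of radius $\Delta/2$ centered at the points $P(f_j-f_i)$ are disjoint. On the $j$-th ball, $1+\|x\|\le(1+\Delta)(1+\|f_j-f_i\|)$. Hence
$$\sum_jw_{ij}^q\lesssim\int_{\mathbb R^d}(1+\|x\|)^{-q\gamma}\,dx<\infty .$$
The first bound in (5) follows from $w_{ij}^2\le w_{ij}^q$. The second follows from $\|D\|_{\rm op}\le\max_i\sum_j|D_{ij}|$, because $\sum_jw_{ij}\lesssim n^{1-1/q}$ by Hölder's inequality. ∎

## 4 Asymptotic results

Conditions 3.1 to 3.5 and 3.7 are assumed throughout this section. We use the local parameter
$$u=\sqrt n(\theta-\theta_0),\qquad\widehat u=\sqrt n(\widehat\theta_n-\theta_0).$$
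By (4), $[R_\theta-R_0]\lesssim\|u\|\lesssim\sqrt n$ on $\Theta$.

### 4.1 Asymptotic consistency

We need one lemma for each term of (1). The first is deterministic.

**Lemma 4.1.** *Let $R$ be symmetric, with $\lambda_{\min}(R)\gtrsim1$ and $[R]\lesssim\sqrt n$. Put $D=R_0-R$ and $G=R_0^{1/2}R^{-1}R_0^{1/2}-I$.*

*(a) We have $\|G\|_F\lesssim[D]$ and $\|G\|_{\rm op}\lesssim n^{-\eta}[D]$.*

*(b) If $[D]\lesssim\|D\|_F$, then $\Phi(G)\gtrsim\|D\|_F^2$.*

The constants in the conclusions depend on those in the hypotheses. The second lemma allows a random parameter to be inserted in $Q$.

**Lemma 4.2.** *Let $(A_\theta)_{\theta\in\Theta}$ be deterministic symmetric matrices with $\|A_\theta-A_{\theta'}\|_{\rm op}\lesssim n\|\theta-\theta'\|$. Then w.h.p.*
$$|Q(A_\theta)|\le\ell_n\|A_\theta\|_F+1/n\qquad\text{for all }\theta\in\Theta .$$
*The hypothesis holds for $A_\theta=G_\theta$.*

We can now prove [10, Theorem 4.6].

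**Theorem 4.3.** *Under Conditions 3.1 to 3.5 and 3.7, $\widehat\theta_n\to\theta_0$ in probability.*

**Proof.** The left side of (1) is nonpositive at $\widehat\theta_n$. By Lemmas 4.2 and 4.1(a), w.h.p.
$$\Phi(G_{\widehat\theta_n})\le-Q(G_{\widehat\theta_n})\lesssim\ell_n\|\widehat u\|+1/n .\tag{6}$$
The right side is $O(\ell_n\sqrt n)=o(n)$.

Now fix $\alpha>0$. Uniformly over $\|\theta-\theta_0\|\ge\alpha$, Condition 3.5 gives $\|R_\theta-R_0\|_F\gtrsim\sqrt n\gtrsim[R_\theta-R_0]$. So $\Phi(G_\theta)\gtrsim n$ there, by Lemma 4.1(b). Hence $\|\widehat\theta_n-\theta_0\|<\alpha$ w.h.p. ∎

### 4.2 Asymptotic normality

For $u\in\mathbb R^p$, define
$$D_u=\frac1{\sqrt n}\sum_ku_k\partial_kR,\qquad H_u=R_0^{-1/2}D_uR_0^{-1/2}.$$
Condition 3.7 gives $[D_u]\lesssim\|u\|$. By (5) and Condition 3.4,
$$\|H_u\|_F\lesssim\|u\|,\qquad\|H_u\|_{\rm op}\lesssim n^{-\eta}\|u\|.\tag{7}$$
The last lemma, again deterministic, says that $-H_u$ is the linear part of $G_\theta$ and that $\Phi(G_\theta)$ grows quadratically.

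**Lemma 4.4.** *Under Conditions 3.1 to 3.8, uniformly over $\theta\in\Theta$,*
$$\|G_\theta+H_u\|_F\lesssim n^{-\eta}\|u\|^2,\qquad\Phi(G_\theta)\gtrsim\|u\|^2 .$$

We can now prove [10, Theorem 4.9].

**Theorem 4.5.** *Let $(M_n)_{k,l}=\frac1{2n}\operatorname{tr}(R_0^{-1}\,\partial_kR\,R_0^{-1}\,\partial_lR)$. Under Conditions 3.1 to 3.8,*
$$0<\liminf_n\lambda_{\min}(M_n)\le\limsup_n\lambda_{\max}(M_n)<\infty,$$
*and $\sqrt n\,M_n^{1/2}(\widehat\theta_n-\theta_0)$ converges in distribution to $\mathcal N(0,I_p)$.*

**Proof.** *The deterministic term.* By definition and (7), $u^\top M_nu=\frac12\|H_u\|_F^2\lesssim\|u\|^2$. Suppose that $n^{-\eta}\|u\|$ is below a small constant. Then (3), (7) and Lemmas 4.1(a) and 4.4 give
$$\begin{aligned}|\Phi(G_\theta)-u^\top M_nu|&\le\|G_\theta\|_{\rm op}\|G_\theta\|_F^2+\|G_\theta+H_u\|_F\big(\|G_\theta\|_F+\|H_u\|_F\big)\\&\lesssim n^{-\eta}\|u\|^3 .\end{aligned}\tag{8}$$
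Since $\Phi(G_\theta)\gtrsim\|u\|^2$, letting $u\to0$ for fixed large $n$ shows that $\lambda_{\min}(M_n)\gtrsim1$. This proves the first assertion.

*The random term.* Since $Q(H_u)$ is linear in $u$, there is a random vector $Z_n$ such that $Q(H_u)=2u^\top M_n^{1/2}Z_n$ for all $u$. Fix $v\in\mathbb R^p$ and take $u=M_n^{-1/2}v$. Then $\|H_u\|_F^2=2\|v\|^2$ and $\|H_u\|_{\rm op}\to0$. By (2) and (3),
$$\mathbb E\,e^{v^\top Z_n}=e^{\Phi(-H_u)/2}\longrightarrow e^{\|v\|^2/2}.$$
Pointwise convergence of moment generating functions to that of a Gaussian law implies convergence in distribution ([4] and the Cramér–Wold device). Thus $Z_n$ converges to $\mathcal N(0,I_p)$.

*Completing the square.* For large $n$, the ball $\|u\|\le\ell_n^2$ corresponds to a subset of $\Theta$. By (7), Lemma 4.2 applies to $A_\theta=G_\theta+H_u$. With Lemma 4.4, it gives $Q(G_\theta)=-Q(H_u)+O(n^{-\eta}\ell_n^5)$ on this ball, w.h.p. Inserting this and (8) in (1), we obtain, w.h.p. and uniformly on the ball,
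$$n\big(\mathcal L_n(\theta)-\mathcal L_n(\theta_0)\big)=\|M_n^{1/2}u-Z_n\|^2-\|Z_n\|^2+O(n^{-\eta}\ell_n^6).\tag{9}$$

By (6) and Lemma 4.4, $\|\widehat u\|^2\lesssim\ell_n\|\widehat u\|+1/n$, so $\|\widehat u\|\lesssim\ell_n$ w.h.p. The sequence $M_n^{-1/2}Z_n$ is tight. Hence both $\widehat u$ and $M_n^{-1/2}Z_n$ lie in the ball w.h.p. Since $\widehat\theta_n$ minimizes $\mathcal L_n$, comparing (9) at these two points gives, w.h.p.,
$$\|M_n^{1/2}\widehat u-Z_n\|^2\lesssim n^{-\eta}\ell_n^6\longrightarrow0 .$$
So $M_n^{1/2}\widehat u$ has the same limit law as $Z_n$. ∎

The size of $\gamma$ was used only to find $q\in[1,2)$ with $q\gamma>d$. For real $\mathcal H$, both theorems therefore hold as soon as the decay exponents exceed $d_0/2$.

## 5 Asymptotic results with noisy inputs

### 5.1 Notation and sufficient conditions

The observations are still $y_i=Y(f_i)$, but the likelihood is now computed from approximations $\widetilde f_i$ of the inputs. We write $\widetilde R_\theta$, $\widetilde{\mathcal L}_n$, $\widetilde\theta_n$ and $\widetilde M_n$ for the resulting quantities. The following conditions are taken from [10].

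**Condition 5.1.** The error $b_n=\max_i\|f_i-\widetilde f_i\|$ tends to zero.

**Condition 5.2.** There is $\rho>0$ such that, for all $\theta$ and whenever $\|f-g\|\le\rho$,
$$|K_\theta(f)-K_\theta(g)|\le\frac{C\|f-g\|}{1+\min(\|f\|,\|g\|)^{\gamma_0}} .$$

**Condition 5.3.** The first partial derivatives of $K_\theta$ in $\theta$ satisfy the same bound, with exponent $\gamma_1$.

Distances between inputs change by at most $2b_n$. So $\widetilde R_\theta$ and its derivatives obey the same entrywise bounds as $R_\theta$ and its derivatives, up to constants. In particular, (4) holds for $\widetilde R_\theta$. Condition 5.2 gives
$$[\widetilde R_\theta-R_\theta]\lesssim\sqrt n\,b_n.\tag{10}$$
If $\mathcal H$ is real, then (5) yields $\|\widetilde R_\theta-R_\theta\|_{\rm op}\lesssim b_n$, and so $\lambda_{\min}(\widetilde R_\theta)\gtrsim1$. If $\mathcal H$ is complex, we assume this lower bound. This extra assumption concerns the present section only.

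### 5.2 Asymptotic consistency

**Theorem 5.1.** *Under Conditions 3.1 to 3.5, 3.7, 5.1 and 5.2, $\widetilde\theta_n\to\theta_0$ in probability.*

**Proof.** Put $\widetilde G_\theta=R_0^{1/2}\widetilde R_\theta^{-1}R_0^{1/2}-I$. As in (1),
$$n\big(\widetilde{\mathcal L}_n(\theta)-\mathcal L_n(\theta_0)\big)=\Phi(\widetilde G_\theta)+Q(\widetilde G_\theta).$$
Let $E=(I+\widetilde G_{\theta_0})^{-1}-I=R_0^{-1/2}(\widetilde R_{\theta_0}-R_0)R_0^{-1/2}$. Since $\phi(a)\le a^2/(1+a)$, we obtain from (5), (10) and Lemma 4.1(a) that
$$\Phi(\widetilde G_{\theta_0})\le-\operatorname{tr}(\widetilde G_{\theta_0}E)\le\|\widetilde G_{\theta_0}\|_F\|E\|_F\lesssim nb_n^2.\tag{11}$$
Lemma 4.2 applies to $\widetilde G_\theta$ for the same reason as to $G_\theta$. Comparing the criterion at $\widetilde\theta_n$ and at $\theta_0$ thus gives $\Phi(\widetilde G_{\widetilde\theta_n})\lesssim nb_n^2+\ell_n\sqrt n=o(n)$ w.h.p.

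On $\|\theta-\theta_0\|\ge\alpha$, Condition 3.5 and (10) give $\|\widetilde R_\theta-R_0\|_F\gtrsim\sqrt n$. So $\Phi(\widetilde G_\theta)\gtrsim n$ there by Lemma 4.1(b), and $\|\widetilde\theta_n-\theta_0\|<\alpha$ w.h.p. ∎

### 5.3 Asymptotic normality

Theorem 5.4 and Corollary 5.6 of [10] assert normality without any rate for $b_n$. Example 6.2 shows that the rate in the next statement cannot be weakened.

**Theorem 5.2.** *Assume Conditions 3.1 to 3.8 and 5.1 to 5.3, and let $\sqrt n\,b_n\to0$. Then $\widetilde M_n-M_n\to0$. Moreover, $\sqrt n\,\widetilde M_n^{1/2}(\widetilde\theta_n-\theta_0)$ and $\sqrt n\,M_n^{1/2}(\widetilde\theta_n-\theta_0)$ both converge in distribution to $\mathcal N(0,I_p)$.*

**Proof.** Condition 5.3 gives $[\partial_k\widetilde R-\partial_kR]\lesssim\sqrt n\,b_n$. With (5) and (10), this transfers Conditions 3.5 and 3.6 to $\widetilde R_\theta$. The proof of Theorem 4.5 uses only these two conditions, the entrywise bounds and the lower eigenvalue bound. It therefore gives the first limit law when $y\sim\mathcal N(0,\widetilde R_{\theta_0})$.

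The Kullback–Leibler divergence of the true law $\mathcal N(0,R_0)$ from that law is $\Phi(\widetilde G_{\theta_0})/2$, which tends to zero by (11). By Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, their total variation distance tends to zero. So the same limit holds under the true law.

Finally, $\|\widetilde R_{\theta_0}^{-1}-R_0^{-1}\|_{\rm op}\lesssim\sqrt n\,b_n\to0$. In Frobenius norm, the matrices $n^{-1/2}R_0^{-1}\partial_kR$ are thus bounded and within $o(1)$ of their approximated versions. Hence $\widetilde M_n-M_n\to0$, and the second limit law follows from the first. ∎

## 6 Analytical examples

The first example shows that uniformly bounded eigenvalues are not available in the full generality of the main result.

**Example 6.1 (Complex inputs).** Let $\mathcal H=\mathbb C^3$. Enumerate $\mathbb N^4\subset\mathbb R^4\cong\mathbb C^2\times\{0\}$ so that the first $m^4$ inputs form $\{1,\dots,m\}^4$. We may take $J_0=d_0=3$. Let $\Theta=[1/2,2]$, $\theta_0=1$ and
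$$K_\theta(f)=\theta\big(\mathbf 1_{\{f=0\}}+(1+\|f\|^2)^{-7/4}\big).$$
This is a rational quadratic kernel with a nugget, and Conditions 3.1 to 3.8 hold with $\gamma=7/2$.

For $n=m^4$, every entry of $R_0$ is at least a constant times $m^{-7/2}$, so $\lambda_{\max}(R_0)\gtrsim m^{1/2}$. The bound of [10, Lemma 4.4] fails here, while Theorems 4.3 and 4.5 apply.

The second example concerns the rate in Theorem 5.2.

**Example 6.2 (Bias from approximated inputs).** Let $\mathcal H=\mathbb R$, $\Theta=[1/2,2]$, $\theta_0=1$ and $K_\theta(x)=\theta(1-|x|)_+$. Take
$$f_{2j-1}=\widetilde f_{2j-1}=3j,\qquad f_{2j}=3j+\tfrac12,\qquad\widetilde f_{2j}=f_{2j}+b_n,$$
with $0\le b_n\le1/4$ and $b_n\to0$. The kernel is linear in $\theta$, and Lipschitz and compactly supported in $x$. The matrices $R_1$ and $\widetilde R_1$ are block diagonal, with correlations $1/2$ and $r=1/2-b_n$ within pairs. All the conditions of [10] hold, and $M_n=\widetilde M_n=1/2$.

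The estimator $\widetilde\theta_n$ is the projection of $V_n=y^\top\widetilde R_1^{-1}y/n$ onto $\Theta$. The blocks are independent, so $\operatorname{Var}V_n=O(1/n)$, and
$$\mathbb EV_n-1=-\frac{2\lfloor n/2\rfloor}{n}\,\frac{rb_n}{1-r^2}=-\Big(\frac23+o(1)\Big)b_n .$$
In particular, $\widetilde\theta_n=V_n$ w.h.p. If a sequence with bounded variances converges in distribution, its means converge to the mean of the limit. So $\sqrt n(\widetilde\theta_n-1)$ has a centered Gaussian limit only if $\sqrt n\,b_n\to0$.

The last example justifies the convention attached to (4).

**Example 6.3 (An irregular parameter set).** Let $\mathcal H=\mathbb R$. Choose $f_i^n\in[i,i+1/2]$ so that the whole array is linearly independent over $\mathbb Q$. For each $n$ and each $\sigma\in\{\pm1\}^n$, consider the function equal to $\prod_i\sigma_i^{k_i}$ at $\sum_ik_if_i^n$, for $k\in\mathbb Z^n$, and to zero elsewhere. It is a character of a subgroup extended by zero, and hence positive semidefinite. List these functions as $\chi_1,\chi_2,\dots$

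Let $\Theta=[1/2,2]\cup\{3\}\cup\{3+1/m;\,m\ge1\}$, $\theta_0=1$ and $\delta=\mathbf 1_{\{0\}}$. For $\varepsilon>0$, set
$$K_\theta=\theta\delta\ \ (\theta\le2),\qquad K_3=(1+\varepsilon)\delta,\qquad K_{3+1/m}(x)=\delta(x)+\varepsilon\chi_m(x)e^{-|x|}.$$
For each $x$, we have $K_{3+1/m}(x)=K_3(x)$ for all but finitely many $m$. So $\theta\mapsto K_\theta(x)$ has a smooth extension whose derivatives vanish on $\Theta\cap[3,4]$. Conditions 3.1 to 3.8 then hold if the derivative bounds are imposed only at points of $\Theta$.

Here $y\sim\mathcal N(0,I_n)$, and $\min_{\theta\le2}\mathcal L_n(\theta)\to1$ in probability. The parameter corresponding to $\sigma_i=\operatorname{sign}(y_i)$ has covariance matrix $I+\varepsilon A$. The matrix $A$ is positive semidefinite, with $\operatorname{tr}A=n$, $\|A\|_{\rm op}\lesssim1$ and
$$y^\top Ay\ge\|y\|^2+2e^{-3/2}\sum_{i<n}|y_iy_{i+1}| .$$
For $t\ge0$, we have $\ln(1+t)\le t$ and $(1+t)^{-1}\le1-t+t^2$. By the law of large numbers, the value of $\mathcal L_n$ at this parameter is therefore at most
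$$1-4e^{-3/2}\varepsilon/\pi+C\varepsilon^2+o_{\mathbb P}(1).$$
For small $\varepsilon$, it follows that $\widehat\theta_n\ge3$ w.h.p.

## 7 Conclusions

The consistency and asymptotic normality of the ML estimator for GPs with functional inputs follow from the identity (1), the Gaussian integral (2), a union bound and elementary matrix inequalities. The estimator is compared directly with the minimizer of a quadratic function, so no Hessian, subsequence or M-estimation theorem is needed. The same estimates handle approximated inputs, where the rate $b_n=o(n^{-1/2})$ is sufficient for normality and cannot be improved in general. For complex spaces, we leave open whether the lower eigenvalue bound always passes to the approximated inputs.

## Appendix A: Proof of the lemmas in Section 4

**Proof of Lemma 4.1.** (a) The symmetric matrices $G$ and $R^{-1/2}DR^{-1/2}$ are both similar to $R^{-1}D$. They therefore have the same eigenvalues $g_i>-1$, and the same norms. The claim follows from (5) and $\lambda_{\min}(R)\gtrsim1$.

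(b) Assume $D\ne0$. Put $T=R+R_0$ and $X=T^{-1/2}DT^{-1/2}$. Since $T^{-1}D=(2I+R^{-1}D)^{-1}R^{-1}D$, the eigenvalues of $X$ are $g_i/(2+g_i)$. For $g>-1$,
$$\phi(g)=g^2\int_0^1\frac{s\,ds}{1+sg}\ge\frac{g^2}{2(2+g)^2}.$$
Thus $2\Phi(G)\ge\|X\|_F^2$, and it suffices to prove $\|X\|_F\gtrsim\|D\|_F$.

We test $D$ against a symmetric matrix $B$, as in the Cramér–Rao inequality. We have $\|T^{1/2}BT^{1/2}\|_F^2=\operatorname{tr}(BTBT)\le\|BT\|_F^2$ and $\|T\|_F\lesssim\sqrt n$. By Cauchy–Schwarz,
$$\operatorname{tr}(BD)=\operatorname{tr}(T^{1/2}BT^{1/2}X)\lesssim\sqrt n\,\|B\|_{\rm op}\|X\|_F .\tag{12}$$
Let $U=\sqrt n\,D/\|D\|_F$. By hypothesis $|U_{ij}|\lesssim w_{ij}$, so $\max_i\sum_j|U_{ij}|^q\le C$ by Lemma 3.1. Obtain $B$ from $U$ by setting to zero all entries of modulus at most $\varepsilon$. Then
$$\|B\|_{\rm op}\le\max_i\sum_j|B_{ij}|\le C\varepsilon^{1-q},\qquad\operatorname{tr}(BU)\ge n-Cn\varepsilon^{2-q}.$$
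Fix $\varepsilon>0$ with $C\varepsilon^{2-q}\le1/2$. Then $\operatorname{tr}(BD)\ge\sqrt n\,\|D\|_F/2$, and (12) gives the claim. ∎

**Proof of Lemma 4.2.** Let $A\ne0$ be symmetric. By (3), $\Phi\big(\pm A/(2\|A\|_F)\big)\le1/4$. So (2) and Markov's inequality give
$$\mathbb P\big(|Q(A)|>\ell_n\|A\|_F\big)\le2e^{1/8}e^{-\ell_n/4},$$
which also holds for $A=0$. This bound decays faster than any power of $n$.

Take an $n^{-4}$-net of $\Theta$, contained in $\Theta$, with $O(n^{4p})$ points. W.h.p., $\|z\|^2\le2n$ and $|Q(A_{\theta'})|\le\ell_n\|A_{\theta'}\|_F$ at every point $\theta'$ of the net.

Any $\theta$ has a net point $\theta'$ with $\|A_\theta-A_{\theta'}\|_{\rm op}\lesssim n^{-3}$. On the above event, passing from $\theta'$ to $\theta$ changes $Q$ by $O(n^{-2})$ and the Frobenius norm by $O(n^{-5/2})$. The total error is below $1/n$ for large $n$.

For the last assertion, write
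$$G_\theta-G_{\theta'}=R_0^{1/2}R_\theta^{-1}(R_{\theta'}-R_\theta)R_{\theta'}^{-1}R_0^{1/2}.$$
By (4) and (5), its operator norm is at most $c^{-2}\|R_0\|_F\|R_\theta-R_{\theta'}\|_F\lesssim n\|\theta-\theta'\|$. ∎

**Proof of Lemma 4.4.** On a fixed ball around $\theta_0$ contained in $\Theta$, Taylor's formula for each entry and Condition 3.8 give
$$[R_\theta-R_0-D_u]\lesssim\|u\|^2/\sqrt n .\tag{13}$$
Outside that ball, (13) holds because its left side is $O(\sqrt n)$.

Put $E=R_0^{-1/2}(R_\theta-R_0)R_0^{-1/2}$, so that $\|E\|_F\lesssim\|u\|$. Since $(I+G_\theta)(I+E)=I$, we have
$$G_\theta+H_u=(H_u-E)-G_\theta E .$$
By (13) and (5), $\|H_u-E\|_F\lesssim n^{-1/2}\|u\|^2$. By Lemma 4.1(a), $\|G_\theta E\|_F\le\|G_\theta\|_{\rm op}\|E\|_F\lesssim n^{-\eta}\|u\|^2$. This proves the first bound.

The seminorms $u\mapsto\|D_u\|_F$ are Lipschitz, uniformly in $n$. By Condition 3.6, they have a positive lower limit at each point of the unit sphere. Compactness of the sphere gives $\|D_u\|_F\gtrsim\|u\|$.

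By (13), it follows that $\|R_\theta-R_0\|_F\gtrsim\|u\|$ whenever $\|\theta-\theta_0\|\le\alpha$, for a small fixed $\alpha$. Condition 3.5 gives the same bound on the rest of $\Theta$, since $\|u\|\lesssim\sqrt n$. As $[R_\theta-R_0]\lesssim\|u\|$, Lemma 4.1(b) yields $\Phi(G_\theta)\gtrsim\|u\|^2$. ∎
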